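\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\Id}{\mathcal I}

\begin{document}
\begin{frontmatter}
\title{Global controllability of subcubic Schr\"odinger equations on the circle by finitely many impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controllability of a linear impulsive system is known to pass to its semilinear perturbations when the semigroup is compact and the nonlinearity is bounded. This paper proves such a principle for a unitary group and nonlinearities of power growth. We consider $i\xi_t+\xi_{xx}=f(\xi)$ on the circle, controlled only by finitely many impulses with prescribed instants and prescribed open supports. Here $f(z)=g(|z|)z$ is of class $C^1$, $g$ is real and $Df(z)=o(|z|^2)$, which includes $\pm|z|^{q-1}z$ for $1<q<3$. If the linear system is exactly controllable from slightly smaller supports, then every state in $L^2$ can be steered exactly to every other. The number of impulses and the control time do not depend on the data or on $f$. When the supports are arcs and the instants differ by irrational multiples of $\pi$, the system is globally exactly controllable if the total length of the arcs exceeds $2\pi$, and its reachable sets are meagre if the total length is less than $2\pi$. The proof linearizes the equation with a large, asymptotically Gaussian wave that the impulses create and then remove.
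\end{abstract}
\end{frontmatter}

\section{Introduction}

Many processes can be acted on only at isolated moments and in part of their spatial domain. Between these moments the state evolves freely, so the controller cannot react to what the nonlinearity does. The basic question for such a system is whether impulses that control its linear part also control the system itself.

Mahmudov \cite{M24} characterized the approximate controllability of linear evolution equations with controls in the impulses by a resolvent condition. Asadzade and Mahmudov \cite{AM}, following the method of \cite{M03}, transferred this property to semilinear equations with a compact semigroup and a uniformly bounded nonlinearity. Conservative equations violate the first assumption, and power nonlinearities violate the second. Fixed-point arguments based on the cost of linear control usually stop just above linear growth, even for controls distributed in time. For the string they reach the growth $|z|\log^2|z|$ \cite{Zu}.

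In this work we study the impulsive equation
\begin{equation}\label{sys}
\begin{cases}
i\xi_t+\xi_{xx}=f(\xi), & t\in[0,b]\setminus\{t_1,\dots,t_p\},\quad x\in\TT=\RR/2\pi\ZZ,\\
\Delta\xi(t_k)=v_k\in L^2(\omega_k), & k=1,\dots,p,\\
\xi(0)=\xi_0\in H=L^2(\TT).
\end{cases}
\end{equation}
Here $p\ge2$, the instants $0<t_1<\dots<t_p<b$ and the open sets $\omega_k\subset\TT$ are given, and $\Delta\xi(t_k)=\xi(t_k^+)-\xi(t_k^-)$. The space $L^2(\omega_k)$ consists of the elements of $H$ that vanish outside $\omega_k$. There is no distributed control.

For the cubic equation with localized controls acting throughout a time interval, Rosier and Zhang \cite{RZ} proved local exact controllability. Laurent \cite{La} proved controllability for large data, in a time that depends on their size. Small-time global controllability with localized internal controls is the subject of the recent preprint \cite{ST}. For impulses, Wang, Wang and Zhang \cite{WWZ} controlled the free linear equation on $\RR^n$ by two impulses supported outside balls, and asked for extensions to bounded domains. We know of no published result that controls a nonlinear Schr\"odinger equation between arbitrary states by a fixed finite set of localized impulses.

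We prove two results for $C^1$ nonlinearities $f(z)=g(|z|)z$ with real $g$ and $Df(z)=o(|z|^2)$.
\begin{itemize}
\item If the linear system is exactly controllable from open sets compactly contained in the $\omega_k$, then \eqref{sys} is exactly controllable between any two states of $H$, with the same instants (Theorem \ref{main}). This is the main result. It needs no sign condition and no smallness of the data.
\item Let the $\omega_k$ be arcs and let $(t_j-t_k)/\pi$ be irrational for $j\ne k$. Then \eqref{sys} is globally exactly controllable if $\sum|\omega_k|>2\pi$, and has meagre reachable sets if $\sum|\omega_k|<2\pi$ (Theorem \ref{threshold}).
\end{itemize}
The cubic nonlinearity itself and the case $\sum|\omega_k|=2\pi$ are not covered.

The idea is to make the solution much larger than the data. The impulses can create a wave at time $t_1$ and remove it by time $t_p$. A sum of many Galilean copies of this wave behaves like a Gaussian background of large variance $\sigma^2$. On this background the rest of the solution feels the nonlinearity $\EE f(z+\sigma G)$, where $G$ is a standard complex Gaussian variable. The linear part of this function may be large, but it only rotates the phase. Its quadratic part vanishes by symmetry, and the remainder tends to zero as $\sigma\to\infty$ because $f$ is subcubic.

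Several ingredients are borrowed. The use of a trajectory from zero to zero is Coron's return method \cite{Co}, and smoothing a nonlinearity by a fast signal is the dither of control engineering \cite{ZS}. We also use ideas from the central limit theorem for lacunary series \cite{SZ}, from multiphase geometric optics \cite{CDS}, and from the Wick ordering of the cubic equation \cite{OS}. The statements that we need from these areas are proved below.

Section 2 contains the hypotheses and the preliminary estimates. Section 3 proves the main theorem, and Section 4 the length threshold. Section 5 gives examples, and Section 6 lists open questions.

\section{Theoretical background}

Integrals over $\TT$ are taken with respect to $dx/2\pi$, while $|\omega|$ denotes ordinary length. The norm and inner product of $H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the latter linear in its first argument. We put $S(t)=e^{it\partial_x^2}$ and $e_n(t,x)=e^{inx-in^2t}$. For $N\in\ZZ$ we have the Galilean identity
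\begin{equation}\label{gal}
S(t)(e^{iNx}\phi)=e^{iNx-iN^2t}\,(S(t)\phi)(x-2Nt).
\end{equation}
The real derivative of $f$ is $Df(z)y=\partial f(z)y+\bar\partial f(z)\bar y$. For $v=(v_1,\dots,v_p)$ let
\[
Lv=\sum_{k=1}^pS(-t_k)v_k .
\]
The linear system, with $f=0$, is exactly controllable if and only if $L$ maps $\prod L^2(\omega_k)$ onto $H$. We use the following hypotheses.

\medskip
\noindent$(A_0)$ There are nonempty open sets $\omega_k'$ with $\overline{\omega_k'}\subset\omega_k$ such that $L$ maps $\prod L^2(\omega_k')$ onto $H$.

\medskip
\noindent$(A_1)$ The map $f:\CC\to\CC$ is $C^1$ in the real sense, and $f(z)=g(|z|)z$ with $g$ real-valued.

\medskip
\noindent$(A_2)$ $|Df(z)|=o(|z|^2)$ as $|z|\to\infty$.

\medskip
For an interval $I\subset[0,b]$, let $\|\cdot\|_q$ be the norm of $L^q=L^q(I\times\TT)$, and let $X=L^\infty(I;H)\cap L^4$. Define
\[
\cD F(t)=-i\int_{\inf I}^tS(t-s)F(s)\,ds,\qquad
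[F]=\sup_{I'}\Big\|\int_{I'}S(-t)F(t)\,dt\Big\|,
\]
where $I'$ runs over the subintervals of $I$. The first estimate below is Zygmund's. The second follows from it by duality and the Christ--Kiselev lemma.

\begin{theorem}[\cite{Zy,Bo,CK}]\label{str}
There is a constant $C=C(b)$ such that
\[
\|S(\cdot)\phi\|_X\le C\|\phi\|,\qquad [F]+\|\cD F\|_X\le C\|F\|_{4/3}
\]
for all $\phi\in H$ and $F\in L^{4/3}$. Moreover $\cD F\in C(\bar I;H)$.
\end{theorem}

A continuous function $h(z)=o(|z|^2)$ is, for every $\varepsilon>0$, the sum of a Lipschitz function and a function bounded by $\varepsilon(1+|z|^2)$. Therefore
\begin{equation}\label{uc}
u\mapsto h(u)\ \text{ is uniformly continuous from bounded subsets of $L^4$ to $L^2$.}
\end{equation}
Under $(A_1)$ and $(A_2)$ this applies to $Df$, so $u\mapsto f(u)$ is $C^1$ from $L^4$ to $L^{4/3}$. Since $|Df(z)|\le C_\varepsilon+\varepsilon|z|^2$, the contraction principle solves the uncontrolled equation in $C(\bar I;H)\cap L^4$, uniquely, for a time that depends only on the norm of the initial state. This norm is conserved because $f(z)\bar z$ is real. Hence the equation defines a global $C^1$ flow on $H$ in both time directions, and \eqref{sys} has a unique mild solution $\xi(\cdot\,;\xi_0,v)\in X$.

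\begin{definition}
The reachable set of \eqref{sys} is $\mathcal R(b,\xi_0)=\{\xi(b;\xi_0,v):v\in\prod L^2(\omega_k)\}$. The system is \emph{globally exactly controllable} if $\mathcal R(b,\xi_0)=H$ for every $\xi_0\in H$. It is \emph{approximately controllable} if all these sets are dense.
\end{definition}

Now let $I=(t_1,t_p)$ and $I_k=(t_k,t_{k+1})$. We say that $y\in X$ \emph{joins $\xi_-$ to $\xi_+$ with source $F$} if it is a mild solution of $iy_t+y_{xx}=F$ on each $I_k$ and $\Delta y(t_k)\in L^2(\omega_k)$ for $1\le k\le p$, with the conventions $y(t_1^-)=\xi_-$ and $y(t_p^+)=\xi_+$. This relation is linear in $(y,\xi_-,\xi_+,F)$.

Under $(A_0)$ the operator $L$ has a bounded right inverse $L^+$. It provides a function $\mathcal P(\xi_-,\xi_+)\in X$, bounded and linear in $(\xi_-,\xi_+)$, that joins $\xi_-$ to $\xi_+$ with source $0$. Likewise
\[
\cL F(t)=\cD F(t)+\sum_{t_k<t}S(t-t_k)v_k,\qquad v=L^+\Big(i\int_IS(-s)F(s)\,ds\Big),
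\]
joins $0$ to $0$ with source $F$, and $\cL:L^{4/3}\to X$ is bounded.

We call a bounded real-linear operator $B:L^4\to L^{4/3}$ \emph{instantaneous} if it commutes with multiplication by indicators of time intervals. We write $\|B\|$ for its norm and put
\[
[B]=\sup_{\|\phi\|\le1}[BS(\cdot)\phi]\le C\|B\|.
\]
The operators $y\mapsto Vy$ and $y\mapsto V\bar y$ are instantaneous, with norm at most $\|V\|_2$.

\begin{lemma}\label{weak}
Let $\mathcal T=\cD$, or assume $(A_0)$ and let $\mathcal T=\cL$.
\begin{enumerate}
\item[(i)] If $F_J$ is bounded in $L^{4/3}$ and $[F_J]\to0$, then $\mathcal TF_J\to0$ in $X$.
\item[(ii)] If $B_J$ is a bounded sequence of instantaneous operators and $[B_J]\to0$, then $\mathcal TB_J\mathcal T\to0$ in the norm of operators from $L^{4/3}$ to $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition, $\|\mathcal TF\|_{L^\infty(I;H)}\le C[F]$. Given $n\ge1$, divide $I$ into at most $n+p$ intervals, none with a $t_k$ in its interior, so that each carries at most the fraction $1/n$ of $\iint|F|^{4/3}$. On each interval replace $\mathcal TF$ by the free solution with the same initial value. By Theorem \ref{str}, the resulting piecewise free function differs from $\mathcal TF$ by at most $Cn^{-1/2}\|F\|_{4/3}$ in $L^4$. Thus
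\[
\|\mathcal TF\|_X\le C\big(n^{1/4}[F]+n^{-1/2}\|F\|_{4/3}\big),\qquad
[B\mathcal TF]\le C\big(n[B]+n^{-1/2}\|B\|\big)\|F\|_{4/3}.
\]
Let $J\to\infty$ and then $n\to\infty$. The first inequality gives (i). The second gives $[B_J\mathcal TF_J]\to0$ for every bounded sequence $F_J$, so (ii) follows from (i).
\end{proof}

The next lemma gives a linear trajectory from zero to zero that vanishes on none of the intervals $I_k$.

\begin{lemma}\label{loop}
Under $(A_0)$ there are $g_k\in C_c^\infty(\omega_k)$ such that the functions $\phi_k=\sum_{j\le k}S(-t_j)g_j$ satisfy $\phi_p=0$ and $\phi_k\ne0$ for $1\le k<p$.
\end{lemma}

\begin{proof}
Let $\mathcal Z$ be the space of tuples $(g_j)\in H^p$ with $g_j$ compactly supported in $\omega_j$ and $\phi_p=0$. Fix $k<p$ and suppose that $\phi_k=0$ on all of $\mathcal Z$. Put
\[
H_1=\sum_{j\le k}S(-t_j)L^2(\omega_j'),\qquad H_2=\sum_{j>k}S(-t_j)L^2(\omega_j'),
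\]
so that $H=H_1+H_2$. Choose $\eta>0$ with $\overline{\omega_j'}+[-\eta,\eta]\subset\omega_j$ for all $j$. If $h\in H_1$ and $|s|\le\eta$, write $h(\cdot-s)=h_1+h_2$ with $h_i\in H_i$. This identity gives an element of $\mathcal Z$ with $\phi_k=h_2$, so $h_2=0$.

Hence $H_1$ is invariant under small translations, and so under all translations. Finitely many translates of $\omega_1'$ cover $\TT$, which gives $H_1=H$. Any nonzero element of $H_2\subset H_1$ now yields an element of $\mathcal Z$ with $\phi_k\neq0$, a contradiction.

Thus each condition $\phi_k=0$, $k<p$, defines a proper subspace of $\mathcal Z$. Take an element outside their union and mollify it in $x$.
\end{proof}

Let $G$ have density $\pi^{-1}e^{-|z|^2}$ on $\CC$. The complex Hermite polynomials are defined by
\[
e^{\zeta z+\zeta'\bar z-\zeta\zeta'}=\sum_{\alpha,\beta\ge0}h_{\alpha\beta}(z)\frac{\zeta^\alpha\zeta'^\beta}{\alpha!\beta!}.
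\]
They form an orthogonal basis of the Gaussian $L^2$ space, with $\EE|h_{\alpha\beta}(G)|^2=\alpha!\beta!$ \cite{It}. By the generating function, the coefficients of a function $\Pi$ of polynomial growth in this basis are
\begin{equation}\label{coef}
\pi_{\alpha\beta}=\frac1{\alpha!\beta!}\,\partial^\alpha\bar\partial^\beta\,\EE\,\Pi(z+G)\Big|_{z=0}.
\end{equation}
For $\sigma\ge1$ define
\[
f_\sigma(z)=\EE f(z+\sigma G),\qquad
\delta(\sigma)=\frac1\sigma+\sup_z\frac{|Df(z)|}{\sigma^2+|z|^2}.
\]
By $(A_2)$, $\delta(\sigma)\to0$ as $\sigma\to\infty$, and $Df_\sigma(z)=o(|z|^2)$ for each fixed $\sigma$.

\begin{lemma}\label{smooth}
Assume $(A_1)$ and $(A_2)$, and write $\delta=\delta(\sigma)$. The function $\partial f_\sigma$ is real-valued. The Taylor polynomial of order four of $f_\sigma$ at $0$ is $T(z)=cz+\gamma|z|^2z$, with real $c,\gamma$ depending on $\sigma$. With an absolute constant $C$,
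\begin{gather}
|\gamma|\le C\delta,\qquad \sigma^{j-1}|D^j(f_\sigma-T)(z)|\le C\delta|z|^2\quad(j=1,2,3),\label{s1}\\
|Df_\sigma(z)-c|\le C\delta|z|^2,\qquad |D^2f_\sigma(z)|\le C\delta(1+|z|^2).\label{s2}
\end{gather}
\end{lemma}

\begin{proof}
The smooth function $f_\sigma$ commutes with rotations and with complex conjugation. This gives the reality of $\partial f_\sigma$ and the form of $T$. Placing $j-1$ derivatives on the Gaussian density, we obtain
\[
|D^jf_\sigma(z)|\le C\delta\sigma^{1-j}(\sigma^2+|z|^2),\qquad 1\le j\le5.
\]
In particular $|c|\le C\delta\sigma^2$ and $|\gamma|\le C\delta$. For $|z|\le\sigma$, Taylor's formula bounds $|D^j(f_\sigma-T)(z)|$ by $C\delta\sigma^{-2}|z|^{5-j}$, which gives \eqref{s1}. For $|z|>\sigma$, each of $D^jf_\sigma$ and $D^jT$ satisfies the bound in \eqref{s1} separately. Finally, \eqref{s2} follows from \eqref{s1}.
\end{proof}

\section{Global controllability of the semilinear equation}

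For each $J\ge1$ let $N_1,\dots,N_J$ be integers, depending on $J$, with
\begin{equation}\label{lac}
N_1\ge2^J,\qquad N_{j+1}\ge N_j^3 .
\end{equation}
Given $\psi\in C^\infty(\TT)$ with $\|\psi\|=1$, put
\begin{equation}\label{w}
P_j=S(t)(e^{iN_jx}\psi),\qquad w_J=J^{-1/2}\sum_{j=1}^JP_j .
\end{equation}
For $r=\alpha+\beta$ let
\[
W_J^{\alpha\beta}=J^{-r/2}\sum_{j_1,\dots,j_r\ \mathrm{distinct}}P_{j_1}\cdots P_{j_\alpha}\,\overline{P_{j_{\alpha+1}}}\cdots\overline{P_{j_r}},\qquad W_J^{00}=1.
\]
In the next three lemmas $I\subset[0,b]$ is any interval, and limits are taken as $J\to\infty$. A \emph{slow polynomial} is a finite linear combination, independent of $J$, of waves $e^{i(n_0x+\tau t)}$ with $n_0\in\ZZ$ and $\tau\in\RR$. Slow polynomials are dense in $C(\bar I\times\TT)$.

\begin{lemma}\label{gauss}
Let $\psi$ be a trigonometric polynomial with $\|\psi\|=1$.
\begin{enumerate}
\item[(i)] In $L^2$ we have $J^{-1}\sum P_j^2\to0$, $J^{-1}\sum|P_j|^2\to1$ and $W_J^{\alpha\beta}-h_{\alpha\beta}(w_J)\to0$.
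\item[(ii)] If $\Pi$ is continuous on $\bar I\times\TT\times\CC$ and bounded by a polynomial in $|z|$, then
\[
\iint\Pi(t,x,w_J)\to\iint\EE\,\Pi(t,x,G).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The $P_j$ are uniformly bounded, and their spatial frequencies are $N_j+O(1)$. Expand $\int_\TT|w_J|^{2n}$. For large $J$, by \eqref{lac}, a term survives only if the indices of the conjugated factors are a permutation of the indices of the others. There are at most $n!J^n$ such terms. Hence $w_J$ is bounded in every $L^q$ with $q<\infty$.

For large $J$ the functions $P_j^2$ are orthogonal, which gives the first limit. The function $|P_j|^2-1$ is a combination of a bounded number of waves $e^{i(nx-(2nN_j+O(1))t)}$ with $n\ne0$. For two different indices $j$, the inner product of these functions in $L^2$ is therefore $O(2^{-J})$. This gives the second limit. Both averages are uniformly bounded, so both limits hold in every $L^q$ with $q<\infty$.

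As formal power series in $\zeta$ and $\zeta'$,
\[
\sum_{\alpha,\beta} W_J^{\alpha\beta}\frac{\zeta^\alpha\zeta'^\beta}{\alpha!\beta!}
=\prod_j\Big(1+\frac{\zeta P_j+\zeta'\bar P_j}{\sqrt J}\Big)
=\exp\Big(\sum_{n\ge1}\frac{(-1)^{n-1}}{nJ^{n/2}}\sum_j(\zeta P_j+\zeta'\bar P_j)^n\Big).
\]
The exponent equals $\zeta w_J+\zeta'\bar w_J-\zeta\zeta'$ plus a series whose coefficients tend to $0$ in every $L^q$, $q<\infty$. Comparing coefficients and using H\"older's inequality completes the proof of (i).

Let $\chi$ be a slow polynomial and $(\alpha,\beta)\ne(0,0)$. For large $J$, all spatial frequencies of $\chi W_J^{\alpha\beta}$ are nonzero. By (i), $\iint\chi h_{\alpha\beta}(w_J)\to0$, and this extends to continuous $\chi$. Thus, for continuous $\chi\ge0$ with integral one, the moments of $w_J$ under the weight $\chi$ converge to those of $G$. The method of moments shows that the distribution of $(t,x,w_J)$ converges weakly to the product of the measure on $I\times\TT$ with the law of $G$. The $L^q$ bounds then give (ii).
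\end{proof}

Let $\pi_{\alpha\beta}(t,x)$ be the Hermite coefficients of $\Pi(t,x,\cdot)$. They are continuous. Applying (ii) to squared moduli and then using (i), we find
\begin{gather}
\lim_{r\to\infty}\lim_{J\to\infty}\Big\|\Pi(t,x,w_J)-\sum_{\alpha+\beta\le r}\pi_{\alpha\beta}W_J^{\alpha\beta}\Big\|_2=0,\label{exp}\\
\lim_{J\to\infty}\|\chi W_J^{\alpha\beta}\|_2^2=\alpha!\beta!\,\|\chi\|_2^2\qquad\text{for continuous }\chi.\label{norm}
\end{gather}
Most terms in this expansion are non-resonant.

\begin{lemma}\label{nonres}
Let $\psi$ be as in Lemma \ref{gauss}, let $\chi\in C(\bar I\times\TT)$, and let $r=\alpha+\beta\ge1$.
\begin{enumerate}
\item[(i)] If $(\alpha,\beta)\ne(1,0)$, or if $\int_\TT\chi(t,\cdot)=0$ for all $t$, then $[\chi W_J^{\alpha\beta}]\to0$.
\item[(ii)] If $r\ge3$, then $[B_J]\to0$ both for $B_Jy=\chi W_J^{\alpha\beta}y$ and for $B_Jy=\chi W_J^{\alpha\beta}\bar y$.
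\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{norm} and density we may take $\chi=e^{i(n_0x+\tau t)}$, with $n_0\ne0$ in the case of mean zero. Then $\chi W_J^{\alpha\beta}$ is a combination, with bounded coefficients, of $O(J^r)$ functions $e^{i\tau t}V$, where
\[
V=e^{i(Kx-\Lambda t)},\quad K=\epsilon_1n_1+s,\quad \Lambda=\epsilon_1n_1^2+d,\quad
s=n_0+\sum_{i=2}^r\epsilon_in_i,\quad d=\sum_{i=2}^r\epsilon_in_i^2 .
\]
Here $\epsilon_i=\pm1$, and $n_1>\dots>n_r$ lie within $O(1)$ of distinct numbers $N_j$. The integral of $e^{i(\Omega+\tau)t}$ over an interval is at most $2/|\Omega+\tau|$ in modulus. It is therefore enough to show that all the phases $\Omega$ below satisfy $|\Omega|\ge2^{J-1}$ for large $J$.

(i) We have $V=e^{i\Omega t}e_K$ with $\Omega=K^2-\Lambda$. If $\epsilon_1=-1$, then $\Omega\sim2n_1^2$. If $\epsilon_1=1$, then $\Omega=2n_1s+s^2-d$. In this case $s$ is a nonzero integer and $s^2-d=o(n_1)$, so $|\Omega|\ge n_1$.

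(ii) The operators $y\mapsto Vy$ and $y\mapsto V\bar y$ send distinct spatial frequencies to distinct spatial frequencies. So it suffices to bound the phase for $y=e_l$, uniformly in $l\in\ZZ$. For either sign,
\begin{equation}\label{ds}
n_2\le|d\pm s^2|\le3n_2^2=o(n_1).
\end{equation}
Indeed, $|d\pm s^2|\sim2n_2^2$ unless the terms $n_2^2$ cancel, and then $|d\pm s^2|\sim2n_2n_3$ because $r\ge3$.

First, $Ve_l=e^{i\Omega t}e_{l+K}$ with $\Omega=K^2+2lK-\Lambda$. Modulo $K$ we have $n_1^2\equiv s^2$, and hence $\Omega\equiv-(d+\epsilon_1s^2)$. Since $|K|\sim n_1$, \eqref{ds} gives $|\Omega|\ge n_2$.

Second, $V\bar e_l=e^{i\Omega t}e_{K-l}$ with $\Omega=(K-l)^2+l^2-\Lambda$. If $\epsilon_1=-1$, then $\Omega\ge-\Lambda\sim n_1^2$. If $\epsilon_1=1$, then
\[
\Omega=2(l-n_1)(l-s)+s^2-d .
\]
The first term is either zero or at least $|n_1-s|$ in modulus. In both cases \eqref{ds} gives $|\Omega|\ge n_2$.
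\end{proof}

We now estimate the nonlinearity and its derivative on the background $\sigma w_J$. For $u\in L^4$ put
\[
m_u(t)=\int_\TT\partial f_\sigma(u(t,\cdot))\in\RR,\qquad U=u+\sigma w_J,
\]
and, with $\gamma$ from Lemma \ref{smooth},
\begin{align}
E_J(u)&=f(U)-f_\sigma(u)-m_u\,\sigma w_J,\label{E}\\
B_J(u)y&=Df(U)y-m_uy-4\gamma\operatorname{Re}\langle y,U\rangle\,U.\label{B}
\end{align}
Inner products are taken in $x$ at each time. The terms containing $m_u$ and $\gamma$ will be absorbed in a phase.

\begin{lemma}\label{key}
Assume $(A_1)$ and $(A_2)$. Fix $\sigma\ge1$, a smooth $\psi$ with $\|\psi\|=1$, and a compact set $\mathcal K\subset\{u\in L^4:\|u\|_4\le\rho\}$. Then $\sup_{u\in\mathcal K}[E_J(u)]\to0$. Moreover $B_J(u)=B_J^0(u)+B_J^1(u)$ with instantaneous operators such that
\[
\limsup_{J\to\infty}\ \sup_{u\in\mathcal K}\|B_J^0(u)\|\le C_0\,\delta(\sigma)(1+\rho^2),\qquad
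\sup_{u\in\mathcal K}[B_J^1(u)]\to0,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $\delta=\delta(\sigma)$.

\textbf{Step 1. Reduction.} By Theorem \ref{str}, the linear map $\psi\mapsto w_J$ satisfies $\|w_J\|_4\le C\sum_n|\hat\psi(n)|$, uniformly in $J$. By \eqref{uc}, applied to $Df$ and $Df_\sigma$, the expressions \eqref{E} and \eqref{B} are uniformly continuous in norm as functions of $(u,w_J)$ on bounded subsets of $L^4\times L^4$. Up to an arbitrarily small error, uniform in $J$, we may therefore replace $\psi$ by a trigonometric polynomial of norm one, and $\mathcal K$ by a finite set of slow polynomials of $L^4$ norm at most $\rho+1$. The error in $B_J$ is made smaller than $\delta$ and included in $B_J^0$.

It remains to treat one slow polynomial $u$. For this $u$ we shall obtain $\limsup\|B_J^0\|\le C\delta\|u\|_4^2$.

\textbf{Step 2. The source.} Apply \eqref{exp} to
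\[
\Pi(t,x,z)=f(u+\sigma z)-f_\sigma(u)-m_u\sigma z .
\]
By \eqref{coef}, $\pi_{00}=0$, and $\pi_{10}=\sigma(\partial f_\sigma(u)-m_u)$ has mean zero in $x$. Lemma \ref{nonres}(i) and the bound $[F]\le C\|F\|_2$ give $[E_J(u)]\to0$.

\textbf{Step 3. Removal of the cubic part.} Let $\widetilde T(z)=cz+\gamma(|z|^2-2\sigma^2)z$, so that $\EE\,\widetilde T(z+\sigma G)=T(z)$. Define
\[
\mathcal C(U,V)y=2\big(U\bar Vy-\langle U,V\rangle y-\langle y,V\rangle U\big)
+\big(UV\bar y-\langle U,y\rangle V-\langle V,y\rangle U\big).
\]
This is real-bilinear in $(U,V)$, and $\|\mathcal C(U,V)\|\le9\|U\|_4\|V\|_4$. A direct computation gives
\begin{equation}\label{split}
B_J(u)=D(f-\widetilde T)(U)+\big(c-m_u+2\gamma(\|U(t)\|^2-\sigma^2)\big)\Id+\gamma\,\mathcal C(U,U).
\end{equation}

Apply \eqref{exp} to $\partial(f-\widetilde T)(u+\sigma z)$ and to $\bar\partial(f-\widetilde T)(u+\sigma z)$. Up to factorials, the coefficients of order $r$ are $\sigma^r$ times derivatives of order $r+1$ of $f_\sigma-T$ at $u$. For $r\le2$ they are bounded by $C\delta|u|^2$, by \eqref{s1}. By \eqref{norm}, these terms contribute at most $C\delta\|u\|_4^2$ to the limiting norm, and we put them in $B_J^0$. The rest of the first operator in \eqref{split} tends to zero in the seminorm $[\,\cdot\,]$, by \eqref{exp} and Lemma \ref{nonres}(ii). We put it in $B_J^1$.

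For large $J$ we have $\|U(t)\|^2-\sigma^2=\|u(t)\|^2$, and $|c-m_u(t)|\le C\delta\|u(t)\|^2$ by \eqref{s2}. Thus the second operator in \eqref{split} has norm at most $C\delta\|u\|_4^2$, and we put it in $B_J^0$.

\textbf{Step 4. The cubic part.} Expand $\gamma\,\mathcal C(U,U)$ using $U=u+\sigma J^{-1/2}\sum P_j$. The term $\gamma\,\mathcal C(u,u)$ has norm at most $C\delta\|u\|_4^2$ and goes into $B_J^0$. We show that the remaining terms can go into $B_J^1$.

The diagonal sum $J^{-1}\sum\mathcal C(P_j,P_j)$ tends to zero in norm. For its multiplication terms this is Lemma \ref{gauss}(i). Its other terms have $H$-norm $O(\|y(t)\|/J)$ at each time, because the $P_j(t)$ are orthonormal for large $J$.

What is left is a sum of $O(J^2)$ operators $\mathcal C(ae^{i\tau t}e_n,a'e^{i\tau't}e_{n'})$, with bounded $a,a',\tau,\tau'$ and $|n-n'|\ge2^{J-1}$. Apply one of them to $e_l$. The first bracket in $\mathcal C$ vanishes if $l=n'$. Otherwise it is a slow factor times
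\[
e_n\bar e_{n'}e_l=e^{2i(n-n')(l-n')t}\,e_{n-n'+l}.
\]
The second bracket vanishes if $l\in\{n,n'\}$. Otherwise it is a slow factor times
\[
e_ne_{n'}\bar e_l=e^{2i(l-n)(l-n')t}\,e_{n+n'-l}.
\]
Both phases are at least $|n-n'|$ in modulus. As in Lemma \ref{nonres}, the seminorm $[\,\cdot\,]$ of the whole sum is $O(J^22^{-J})$.
\end{proof}

\begin{theorem}\label{main}
Under $(A_0)$, $(A_1)$ and $(A_2)$, system \eqref{sys} is globally exactly controllable.
\end{theorem}

\begin{proof}
Let $\xi_0,\xi_b\in H$. Solve the uncontrolled equation forward from $\xi_0$ to time $t_1$, and backward from $\xi_b$ to time $t_p$. Call the resulting states $\xi_-$ and $\xi_+$. On $I=(t_1,t_p)$ we must find $\xi\in X$ that joins $\xi_-$ to $\xi_+$ with source $f(\xi)$. Since a phase will appear, we treat all the targets $e^{i\theta}\xi_+$, $\theta\in\RR$, together. Put
\[
\rho=1+\sup_\theta\|\mathcal P(\xi_-,e^{i\theta}\xi_+)\|_X .
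\]

\textbf{Step 1. The background.} Take $g_k$ and $\phi_k$ from Lemma \ref{loop}. By Dirichlet's approximation theorem, there are arbitrarily large integers $N$ such that
\[
\operatorname{supp}g_k+2Nt_k\subset\omega_k,\qquad k=1,\dots,p.
\]
Choose the integers in \eqref{lac} among them. Let $\lambda$ be a large number. On $I_k$ put $\sigma=\lambda\|\phi_k\|$, and define $w_J$ by \eqref{w} with $\psi=\phi_k/\|\phi_k\|$. From now on $\sigma$, $c$ and $\gamma$ are step functions of time, and $f_\sigma$, $m_u$, $E_J$ and $B_J$ are defined separately on each $I_k$.

The jump of $\sigma w_J$ at $t_k$ is
\[
\lambda J^{-1/2}\sum_jS(t_k)\big(e^{iN_jx}S(-t_k)g_k\big),
\]
which is supported in $\omega_k$ by \eqref{gal}. Hence $\sigma w_J$ joins $0$ to $0$ with source $0$. The number $\delta=\max_{k<p}\delta(\lambda\|\phi_k\|)$ tends to $0$ as $\lambda\to\infty$.

\textbf{Step 2. The averaged problem.} Let
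\[
\mathcal N(u)=f_\sigma(u)-m_uu=(f_\sigma(u)-cu)-(m_u-c)u .
\]
By \eqref{s2}, $|m_u-c|\le C\delta\|u(t)\|^2$ and
\[
|m_u-m_{u'}|\le C\delta\big(1+\|u(t)\|_{L^4(\TT)}^2+\|u'(t)\|_{L^4(\TT)}^2\big)\|u(t)-u'(t)\|.
\]
Together with the first bound in \eqref{s2} and H\"older's inequality, this gives
\[
\|\mathcal N(u)-\mathcal N(u')\|_{4/3}\le C_\rho\,\delta\,\|u-u'\|_X\qquad\text{for }\|u\|_X,\|u'\|_X\le\rho,
\]
with $C_\rho$ independent of $\lambda$. Also $\mathcal N(0)=0$. Fix $\lambda$ so large that $\sigma\ge1$ and
\begin{equation}\label{lam}
\|\cL\|\,C_\rho\,\delta\rho\le\tfrac12,\qquad \|\cL\|\,p\,C_0\,\delta(1+\rho^2)\le\tfrac14 .
\end{equation}
By the contraction principle, the equation
\[
u=\mathcal P(\xi_-,e^{i\theta}\xi_+)+\cL\mathcal N(u)
\]
has a unique solution $u^\theta$ with $\|u^\theta\|_X\le\rho$. It is continuous and $2\pi$-periodic in $\theta$, so $\{u^\theta\}$ is compact in $L^4$. The function $U=u^\theta+\sigma w_J$ joins $\xi_-$ to $e^{i\theta}\xi_+$ with source $\mathcal N(u^\theta)$. It is bounded in $L^4$ uniformly in $J$ and $\theta$.

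\textbf{Step 3. The linearized problem.} Write $E=E_J(u^\theta)$ and $B=B_J(u^\theta)$. Both are uniformly bounded. Apply Lemma \ref{key} on each $I_k$, and then Lemma \ref{weak}. We obtain $B=B^0+B^1$ such that, uniformly in $\theta$,
\[
\|\cL E\|_4\to0,\qquad \|\cL B^1\cL\|\to0,\qquad \|\cL\|\,\|B^0\|\le\tfrac12\quad\text{for large }J.
\]
The last inequality uses \eqref{lam}. Consider the uniformly bounded operators
\[
Z=(\Id-\cL B^0)^{-1}\cL B^1=\cL(\Id-B^0\cL)^{-1}B^1
\]
on $L^4$. Multiplying the two expressions gives $\|Z^2\|\le4\|\cL B^1\cL\|\,\|B^1\|\to0$. Since $\Id-\cL B=(\Id-\cL B^0)(\Id-Z)$, for large $J$ the inverse
\[
(\Id-\cL B)^{-1}=(\Id+Z)(\Id-Z^2)^{-1}(\Id-\cL B^0)^{-1}
\]
exists. Its norm is bounded by a constant $M$ independent of $J$ and $\theta$.

\textbf{Step 4. The exact correction.} For $y\in L^4$ define the real function of time
\[
\mu=m_{u^\theta}+4\gamma\operatorname{Re}\langle y,U\rangle\in L^2(I).
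\]
By \eqref{E} and \eqref{B},
\begin{equation}\label{id}
f(U+y)-\mu\,(U+y)-\mathcal N(u^\theta)=E+By+Q(y),
\end{equation}
where
\[
Q(y)=f(U+y)-f(U)-Df(U)y-4\gamma\operatorname{Re}\langle y,U\rangle\,y .
\]
We have $Q(0)=0$. By \eqref{uc} there is $\eta>0$, independent of $J$ and $\theta$, such that $Q:L^4\to L^{4/3}$ has Lipschitz constant at most $(2M\|\cL\|)^{-1}$ on the ball $\|y\|_4\le\eta$. Fix $J$ so large that Step 3 applies and $M\|\cL E\|_4\le\eta/2$ for all $\theta$. Then
\[
y\mapsto(\Id-\cL B)^{-1}\cL\big(E+Q(y)\big)
\]
maps this ball into itself and has Lipschitz constant at most $1/2$. Its fixed point $y^\theta$ is continuous and $2\pi$-periodic in $\theta$, and so is the corresponding $\mu^\theta\in L^2(I)$.

The fixed point satisfies $y^\theta=\cL(E+By^\theta+Q(y^\theta))$. By \eqref{id}, the function $\zeta^\theta=U+y^\theta$ therefore joins $\xi_-$ to $e^{i\theta}\xi_+$ with source $f(\zeta^\theta)-\mu^\theta\zeta^\theta$.

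\textbf{Step 5. The phase.} Put $\Theta^\theta(t)=\int_{t_1}^t\mu^\theta(s)\,ds$ and $\xi=e^{-i\Theta^\theta}\zeta^\theta$. This multiplication preserves the supports of the jumps. By $(A_1)$, the function $\xi$ joins $\xi_-$ to $e^{i(\theta-\Theta^\theta(t_p))}\xi_+$ with source $f(\xi)$. The map $\theta\mapsto\Theta^\theta(t_p)$ is continuous and bounded on $\RR$. By the intermediate value theorem there is a $\theta$ with $\theta=\Theta^\theta(t_p)$. For this $\theta$, the jumps of $\xi$ steer $\xi_0$ to $\xi_b$.
\end{proof}

\section{The length threshold for impulses on arcs}

In this section we assume:

\medskip
\noindent$(A_3)$ Each $\omega_k$ is an open arc with $0<|\omega_k|<2\pi$, and $(t_j-t_k)/\pi$ is irrational for $j\ne k$.

\medskip
We first need a linear estimate. Its localization step is in the spirit of Sj\"ostrand \cite{Sj}, and its rank argument is modelled on the zero estimates of transcendence theory \cite{Sh}. For $p=2$ it is closely related to the sampling theorem of Matei and Meyer \cite{MM}.

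\begin{lemma}\label{lin}
Let the instants be as in $(A_3)$. Let $\mathcal E\subset\CC^p$ be the line $\{a_1=\dots=a_p\}$ or the hyperplane $\{\sum a_k=0\}$, and let $\nu$ be its codimension. Let $K_k$ be closed arcs with $|K_k|<2\pi$ and $\sum|K_k|<2\pi\nu$. Then there is $C$ such that every $\mathcal E$-valued $\phi=(\phi_k)\in H^p$ satisfies
\[
\sum_k\|\phi_k\|^2\le C\sum_k\|\mathbf 1_{\TT\setminus K_k}S(t_k)\phi_k\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose that the estimate fails.

\textbf{Step 1. A solution with prescribed supports.} For each $\varepsilon>0$ there is $\phi\ne0$ such that $h=(\mathbf 1_{\TT\setminus K_k}S(t_k)\phi_k)_k$ satisfies $\|h\|\le\varepsilon\|\phi\|$. We have $\sum_{n\in\ZZ}\|e^{-inx}h\|_{H^{-1}}^2=C_1\|h\|^2$ with an absolute constant $C_1$, and likewise for $\phi$. Hence there is $n$ with $\hat\phi(n)\ne0$ and
\[
\|e^{-inx}\phi\|_{H^{-1}}^2+\varepsilon^{-2}\|e^{-inx}h\|_{H^{-1}}^2\le2C_1|\hat\phi(n)|^2 .
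\]
The functions $\tilde\phi=e^{-inx}\phi/|\hat\phi(n)|$ are bounded in $H^{-1}$, and their means have modulus one. By \eqref{gal}, $S(t_k)\tilde\phi_k$ lies within $O(\varepsilon)$ in $H^{-1}$ of a function supported in $K_k-2nt_k$.

Let $\varepsilon\to0$ along a sequence for which $\tilde\phi$ converges weakly and the translations converge in $\TT$. Then mollify the limit. After translating and slightly enlarging the $K_k$, which preserves the hypotheses, we have a nonzero smooth $\mathcal E$-valued $\phi$ with $\operatorname{supp}S(t_k)\phi_k\subset K_k$ for all $k$.

\textbf{Step 2. Stabilization of the rank.} Regard the $K_k$ as intervals of $\RR$, and put $K_k^j=K_k+[-j\eta,j\eta]$ for $0\le j\le p$. Here $\eta>0$ is so small that the $K_k^p$ still satisfy the length conditions. Let $\mathcal X_j$ be the space of smooth $\mathcal E$-valued $\phi$ with $S(t_k)\phi_k$ supported in $K_k^j$ modulo $2\pi$ for all $k$. To such a $\phi$ attach the vector $F$ of entire functions
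\[
F_k(z)=\frac1{2\pi}\int_{K_k^p}(S(t_k)\phi_k)(x)e^{-ixz}\,dx .
\]
Then
\begin{equation}\label{int}
\big(e^{in^2t_k}F_k(n)\big)_k=\hat\phi(n)\in\mathcal E\qquad(n\in\ZZ).
\end{equation}
Let $\mathcal W_j$ be the span of the vectors attached to $\mathcal X_j$ over the field of meromorphic functions on $\CC$. These $p+1$ spaces increase, and their dimensions lie between $1$ and $p$. So $\mathcal W_j=\mathcal W_{j+1}=:\mathcal W$ for some $j<p$.

Choose a set $A$ of $\dim\mathcal W$ coordinates onto which $\mathcal W$ projects isomorphically. On $\mathcal W$ we have
\begin{equation}\label{rel}
F_l=\sum_{k\in A}R_{lk}F_k\qquad(l\notin A).
\end{equation}
By Cramer's rule, each $R_{lk}$ is a quotient $D_1/D_2$ of Fourier transforms of compactly supported functions.

\textbf{Step 3. The relations are trivial.} Choose $N\ge1$ with $2Nt_k\equiv\varepsilon_k\pmod{2\pi}$ and $|\varepsilon_k|\le\eta$ for all $k$. By $(A_3)$ the $\varepsilon_k$ are distinct. By \eqref{gal}, multiplication by $e^{iNx}$ maps $\mathcal X_j$ into $\mathcal X_{j+1}$ and replaces $F_k(z)$ by $a_ke^{-i\varepsilon_kz}F_k(z-N)$, with constants $|a_k|=1$. The new vectors also satisfy \eqref{rel}. Comparing coefficients gives
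\[
a_ke^{-i\varepsilon_kz}D_1(z)D_2(z-N)=a_le^{-i\varepsilon_lz}D_1(z-N)D_2(z).
\]
Titchmarsh's theorem states that convex hulls of compact supports add under convolution \cite[Theorem 4.3.3]{Ho}. If $D_1\ne0$, the inverse Fourier transforms of the two sides thus have supporting intervals that differ by the translation $\varepsilon_k-\varepsilon_l\ne0$. This is impossible. So $R_{lk}=0$, and $F_l=0$ on $\mathcal W$ for $l\notin A$. When $\mathcal E$ is the line, this forces $A=\{1,\dots,p\}$.

\textbf{Step 4. Counting zeros.} Take a basis of $\mathcal W$ attached to elements of $\mathcal X_j$, and let $D\not\equiv0$ be the determinant of its coordinates in $A$. By \eqref{int} and Step 3, the matrix has corank at least $\nu$ at every integer. Hence $D$ vanishes there to order at least $\nu$, and its number of zeros in $|z|\le s$ satisfies $n(s)\ge2\nu s-O(1)$.

On the other hand, $D$ is the Fourier transform of a function supported in an interval of length $\ell<2\pi\nu$. Jensen's formula gives
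\[
\int_1^R\frac{n(s)}s\,ds\le\frac{\ell R}\pi+O(\log R).
\]
The two bounds contradict each other as $R\to\infty$.
\end{proof}

Part (ii) of the next theorem is a Baire category obstruction, of the kind introduced in \cite{BMS} for bilinear systems.

\begin{theorem}\label{threshold}
Assume $(A_1)$, $(A_2)$ and $(A_3)$.
\begin{enumerate}
\item[(i)] If $\sum|\omega_k|>2\pi$, then \eqref{sys} is globally exactly controllable.
\item[(ii)] If $\sum|\omega_k|<2\pi$, then $\mathcal R(b,\xi_0)$ is meagre in $H$ for every $\xi_0$. If in addition $f(z)-c_0z$ is bounded for some real $c_0$, then $\mathcal R(b,\xi_0)$ is not dense.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose open arcs $\omega_k'$ with closure in $\omega_k$ and total length greater than $2\pi$. Lemma \ref{lin}, for the line and $K_k=\TT\setminus\omega_k'$, gives
\[
\|\phi\|^2\le C\sum_k\|\mathbf 1_{\omega_k'}S(t_k)\phi\|^2\qquad(\phi\in H).
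\]
Thus the adjoint of $L:\prod L^2(\omega_k')\to H$ is bounded below. So $(A_0)$ holds, and Theorem \ref{main} applies.

(ii) Apply Lemma \ref{lin} to the hyperplane, with $K_k=\overline{\omega_k}$ and $\phi_k=S(-t_k)v_k-Lv/p$. It gives $\|v\|\le C\|Lv\|$ on $\prod L^2(\omega_k)$. The same holds after $\omega_1$ is slightly enlarged. Hence $L$ is injective, and its range is closed and has infinite codimension.

We claim that, on any time interval $[s,s']$, each derivative of the uncontrolled flow has the form $e^{i\vartheta}S(s'-s)$ plus a compact operator, with $\vartheta\in\RR$. The linearized equation is
\[
iy_t+y_{xx}=By,\qquad By=V_1y+V_2\bar y,
\]
where $V_1,V_2\in L^2$ and $V_1$ is real. After multiplying $y$ by a phase depending on time, we may assume that $V_1$ has mean zero in $x$.

Let $\phi_n\rightharpoonup0$ in $H$. Then $[BS(\cdot)\phi_n]\to0$. Indeed, by density it suffices to check this when $V_1$ or $V_2$ is a single wave $e^{i(n_0x+\tau t)}$, with $n_0\ne0$ for $V_1$. The phases on $e_l$ are then $2ln_0+n_0^2+\tau$ and $(n_0-l)^2+l^2+\tau$, and both tend to infinity in modulus with $|l|$.

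The operator $\Id-\cD B$ is invertible on $X$, as one sees by dividing time into intervals on which $V_1$ and $V_2$ have small $L^2$ norm. By Lemma \ref{weak}(i), the solution $y_n$ with $y_n(s)=S(s)\phi_n$ satisfies
\[
y_n-S(\cdot)\phi_n=(\Id-\cD B)^{-1}\cD BS(\cdot)\phi_n\to0\quad\text{in }X.
\]
This proves the claim.

By the chain rule, every derivative of the $C^1$ map $\Phi(v)=\xi(b;\xi_0,v)$ is a compact perturbation of an operator $v\mapsto S(b)L\big((e^{i\vartheta_k}v_k)_k\big)$. Compact perturbations preserve the semi-Fredholm property and the index \cite[Theorem IV.5.26]{Ka}. So the derivative has a finite-dimensional kernel $Y_0$ and a closed range $Y_1$ of infinite codimension, all spaces being regarded as real.

By the inverse function theorem, the projections of $\Phi(v)$ on $Y_1$ and of $v$ on $Y_0$ are local coordinates $(a_1,a_0)$. In these coordinates
\[
\Phi=a_1+\Phi_2(a_1,a_0),\qquad \Phi_2\in Y_1^\perp .
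\]
The image of a product of small closed balls is closed, because the ball in $Y_0$ is compact. Its section over each $a_1$ is a compact subset of the infinite-dimensional space $Y_1^\perp$. This image is therefore nowhere dense. Countably many such neighbourhoods cover the space of controls, so $\mathcal R(b,\xi_0)$ is meagre.

Finally, let $f(z)-c_0z$ be bounded. Duhamel's formula for the group $e^{-ic_0t}S(t)$ places $\mathcal R(b,\xi_0)$ within a bounded distance of the proper closed subspace $S(b)\operatorname{Ran}L$. Such a set is not dense.
\end{proof}

\section{Applications}

\begin{example}[Power nonlinearities in any time]
Let $1<q<3$, let $b>0$, and let $\omega$ be an open arc of length $\ell\in(0,2\pi)$. Consider
\[
i\xi_t+\xi_{xx}=\pm|\xi|^{q-1}\xi,\qquad \Delta\xi(k\tau)=v_k\in L^2(\omega),\quad k=1,\dots,p,
\]
where $0<\tau<b/p$ and $\tau/\pi$ is irrational. By Theorem \ref{threshold},
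\[
p=\lfloor2\pi/\ell\rfloor+1
\]
impulses steer any state of $L^2(\TT)$ to any other in time $b$. In particular, two impulses suffice when $\ell>\pi$. If $p\ell<2\pi$, exact controllability fails. The same statements hold for $f(z)=\pm|z|^2z/\log(2+|z|^2)$.
\end{example}

\begin{example}[Saturable media with resets]
Let $f(z)=a|z|^2z/(1+|z|^2)$ with $a\in\RR$, and assume $(A_3)$. Consider jumps of the form used in \cite{AM},
\[
\Delta\xi(t_k)=B_k\xi(t_k)+v_k,\qquad v_k\in L^2(\omega_k),
\]
where $B_k$ maps $H$ into $L^2(\omega_k)$. An example is the local reset $B_k=-\mathbf 1_{\omega_k}$. The term $B_k\xi(t_k)$ can be absorbed in $v_k$, and $f(z)-az$ is bounded. Hence the system is globally exactly controllable if $\sum|\omega_k|>2\pi$, and is not even approximately controllable if $\sum|\omega_k|<2\pi$.
\end{example}

\begin{example}[Resonant instants]
Theorem \ref{main} does not require irrationality. Let $p=2$, and let $\omega_1=\omega_2$ be an open arc of length strictly between $\pi$ and $2\pi$. If $t_2-t_1=\pi$, then $(A_0)$ holds, because $S(\pi)$ is translation by $\pi$. So \eqref{sys} is globally exactly controllable for every $f$ satisfying $(A_1)$ and $(A_2)$. If $t_2-t_1=2\pi$, then $S(t_2-t_1)=\Id$, and the linear system is not approximately controllable. Thus Theorem \ref{threshold}(i) needs some condition on the instants.
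\end{example}

\section{Conclusion}

For Schr\"odinger equations on the circle satisfying $(A_1)$ and $(A_2)$, exact controllability by impulses passes from the linear equation to the nonlinear one after an arbitrarily small enlargement of the supports. This holds for data of any size, with no additional impulses and no additional time. For arcs and instants satisfying $(A_3)$, the total length $2\pi$ separates global exact controllability from meagre reachable sets. The following questions remain open.

\textbf{The cubic equation.} For $f(z)=|z|^2z$ one has $f_\sigma(z)=f(z)+2\sigma^2z$, so a Gaussian background does not weaken the nonlinearity. We do not know whether Theorem \ref{main} holds in this case.

\textbf{Critical and smaller lengths.} The case $\sum|\omega_k|=2\pi$ is not decided here. Below this length, the meagre reachable set might still be dense when $f$ is superlinear.

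\textbf{Higher dimensions.} The proof uses the $L^4$ estimate of Theorem \ref{str} and the one-dimensional resonance structure in Lemmas \ref{nonres} and \ref{key}. Both would need substitutes on $\TT^d$.

\end{document}
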